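# THE PRICE OF CONSTRAINTS IN CONVEX MULTIOBJECTIVE OPTIMIZATION: ORACLE COMPLEXITY AND THE DISTANCE TO THE PARETO SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of first-order oracle calls needed to find an $\varepsilon$-Pareto stationary point of $m$ convex objectives with $L$-Lipschitz gradients on a known closed convex set in $\mathbb R^n$, when some weak Pareto optimal point lies within distance $R$ of the starting point. With one objective, or without constraints, this number is bounded in terms of $\kappa=LR/\varepsilon$. We prove that no such bound exists for two objectives and linear constraints. For $n\ge5$ and $\kappa\ge192$, the worst-case number of calls, for deterministic or randomized methods, lies between $\frac14(\kappa/192)^{(n-4)/2}$ and $(25\kappa)^{n/2}+O(\kappa)$. We then determine the dimension-free complexity of deterministic methods, for small $\varepsilon$, under either of two further assumptions. If the weighted sum minimized by the nearby point has initial gap at most $\Delta$, the complexity has order $\min\{(L\Delta)^{1/2},(L^2R\Delta)^{1/3}\}/\varepsilon$ for $m=2$ and $(L\Delta)^{1/2}/\varepsilon$ for $m\ge3$. If instead the initial gradients are bounded by $G\ge LR$, it has order $\kappa\,(G/(LR))^{(m-1)/(2m)}$ for each fixed $m\ge3$.

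**Keywords.** Accelerated gradient method; Constrained multiobjective optimization; Oracle complexity; Pareto stationarity.

## 1. Introduction

Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F=(f_1,\cdots,f_m)^\top$ have smooth convex components. This paper concerns the problem
$$\min_{x\in C}F(x)\tag{1.1}$$
and the number of evaluations of $F$ and its Jacobian needed to reach approximate Pareto stationarity.

A weighted sum of the objectives can be minimized by scalar techniques, but badly chosen weights may give a problem whose solutions are remote or do not exist. This has motivated methods that require no weights. Fliege and Svaiter [5] proposed a steepest descent method, Graña Drummond and Iusem [8] a projected gradient method, and Fukuda and Graña Drummond [7] an inexact version of the latter. Fliege et al. [6] obtained convergence rates in the unconstrained case. Zhao et al. [17] combined inexact projected directions with a nonmonotone line search. They proved that the shortest of the first $k$ directions has length $O(1/\sqrt k)$ if at least one objective is bounded below, and they suggested studying accelerated methods. Their constant involves an initial gap in function values. Tanabe et al. [16] proved an accelerated $O(1/k^2)$ rate for a merit function. Their constant is a supremum of squared distances, taken over all weak Pareto values below $F(x_0)$. Sampaio [15] derived lower bounds for unconstrained problems by lifting scalar examples, and listed constraints, randomization and dependence on the dimension as open directions.

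In scalar convex optimization, one nearby solution suffices. If a minimizer lies within distance $R$ of $x_0$, an $\varepsilon$-stationary point can be found with $O(\sqrt\kappa)$ gradients, where $\kappa=LR/\varepsilon$. This holds for every feasible set, dimension and initial gap; see [10, 11]. It is natural to ask whether one nearby Pareto point suffices for (1.1), so that the constants in [16, 17] could be replaced by the distance to the Pareto set. For the stationarity residual and $C=\mathbb R^n$, the answer is yes (Remark 3.1).

We show that the answer is no under constraints, and we determine what replaces the scalar bound. Suppose that $m\ge2$ and that a weak Pareto optimal point lies within distance $R$ of $x_0$.

1. With no further assumption, the complexity is exponential in the dimension. For $n\ge5$ and $\kappa\ge192$, even randomized methods need $\frac14(\kappa/192)^{(n-4)/2}$ calls on some polytope. The exponent is optimal up to an additive constant (Theorems 4.2 and 4.3). For deterministic methods, dimension-free bounds already fail for two convex quadratics (Theorem 4.1).
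2. Suppose that the corresponding weighted sum has initial gap at most $\Delta\ge LR^2$. For small $\varepsilon$, the dimension-free deterministic complexity has order $(L^2R\Delta)^{1/3}/\varepsilon$ if $m=2$ and $\sqrt{L\Delta}/\varepsilon$ if $m\ge3$ (Theorem 5.1). With three objectives, the distance bound is therefore of no help in the worst case.
3. Suppose instead that the gradients at $x_0$ have norm at most $G\ge LR$. For small $\varepsilon$ and fixed $m\ge3$, the dimension-free deterministic complexity has order $\kappa\,(G/(LR))^{(m-1)/(2m)}$. The same holds for $m=2$ when $G/(LR)\ge\kappa^4$ (Theorem 5.2).

The reason is that different weights can expose different faces of $C$. Large linear terms then turn (1.1) into a search among many faces, of which only one need contain a nearby solution. Our algorithm tests whole families of faces at once, at a cost independent of the size of the linear terms.

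We use several classical tools: resisting oracles [12], chain functions [3, 13], smoothing of maxima [9], and accelerated minimax schemes [1, 13]. Only oracle calls are counted. Computations involving $C$ and previously obtained data are regarded as free.

The paper is organized as follows. Section 2 fixes the model. Section 3 presents the algorithm and its properties. Section 4 treats the case in which only the distance is bounded, and Section 5 proves the dimension-free results. Section 6 concludes.

## 2. Notations and Preliminary Results

We write $\mathbb B$ for the closed Euclidean unit ball, $P_C$ for the projection onto $C$, $N_C(x)$ for the normal cone, $J_F$ for the Jacobian and $\mathbf 1$ for the vector of ones. Let $\Lambda^m$ be the unit simplex, and put $f_\lambda=\sum_i\lambda_if_i$ for $\lambda\in\Lambda^m$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute, unless a subscript $m$ is shown. The *gap* of a function $\phi$ at $u\in C$ is $\phi(u)-\inf_C\phi$.

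Given $x_0\in C$, we consider the following assumptions. The first is in force throughout.

**(A1)** Each $f_i$ is convex and has an $L$-Lipschitz gradient on $\mathbb R^n$.

**(A2)** There exist $\lambda^*\in\Lambda^m$ and $x^*\in\operatorname{argmin}_Cf_{\lambda^*}$ with $\|x^*-x_0\|\le R$.

**(A3)** The pair in (A2) can be chosen so that $f_{\lambda^*}(x_0)-f_{\lambda^*}(x^*)\le\Delta$.

**(A4)** $\|\nabla f_i(x_0)\|\le G$ for all $i$.

By convexity, (A2) says exactly that a weak Pareto optimal point lies within distance $R$ of $x_0$. In all our lower bounds $\lambda^*$ has positive entries, so $x^*$ is even Pareto optimal.

**Definition 2.1.** A point $x\in C$ is *$\varepsilon$-Pareto stationary* if
$$s(x):=\min_{\lambda\in\Lambda^m}\operatorname{dist}\big(0,\nabla f_\lambda(x)+N_C(x)\big)\le\varepsilon .$$

The projected gradient direction $v(x)$ of [8, 17], with parameter $1/L$, is the minimizer over $C-x$ of
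$$\varphi_x(v)=\tfrac1L\max_i\langle\nabla f_i(x),v\rangle+\tfrac12\|v\|^2 .$$

**Lemma 2.1.** *Let $x\in C$.*

(i) *If $d\ne0$ is a feasible direction at $x$, then $s(x)\ge-\max_i\langle\nabla f_i(x),d\rangle/\|d\|$.*

(ii) *If $v\in C-x$ and $\varphi_x(v)\le0$, then $L\|v\|\le2s(x)$. Moreover, $s(x+v(x))\le2L\|v(x)\|$.*

*Proof.* For $\lambda\in\Lambda^m$ and $\nu\in N_C(x)$, we have $\max_i\langle\nabla f_i(x),d\rangle\ge\langle\nabla f_\lambda(x)+\nu,d\rangle$. This gives (i), and (i) gives the first claim of (ii). Optimality of $v(x)$ yields $-Lv(x)\in\nabla f_\lambda(x)+N_C(x+v(x))$ for some $\lambda$. The last claim now follows from (A1). □

Hence the criteria $s(x)\le\varepsilon$ and $L\|v(x)\|\le\varepsilon$ have the same complexity, up to one call and a factor 2 in $\varepsilon$.

**Definition 2.2.** A *method* knows $C$, $x_0$, $m$, $\varepsilon$ and the constants in the assumptions. It chooses query points $x_1,x_2,\ldots\in\mathbb R^n$, each as a function of the earlier answers $(F(x_k),J_F(x_k))$ and, if randomized, of a random seed. It *succeeds within $N$ calls* if one of $x_1,\ldots,x_N$ is $\varepsilon$-Pareto stationary. The *dimension-free complexity* is the least $N$ such that, for all $n$, $C$ and $x_0$, some deterministic method succeeds within $N$ calls for every admissible $F$.

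Replacing $F$ by $(F(x_0+R\,\cdot)-F(x_0))/(LR^2)$ gives the normalization
$$L=R=1,\qquad x_0=0,\qquad F(0)=0.\tag{2.1}$$
It transforms $\varepsilon,\Delta,G$ into $1/\kappa$, $\Delta/(LR^2)$, $G/(LR)$. Repeating an objective changes neither $s$ nor the assumptions, so lower bounds extend to larger $m$.

Our hard feasible sets have the form
$$C=\operatorname{conv}\bigcup_j\,[p_j,\ p_j+Dd_j]+Z,\tag{2.2}$$
with finitely many segments, a number $D>0$ and a subspace $Z$.

**Lemma 2.2.** *Every point of (2.2) can be written as $x=\sum_j\alpha_jp_j+\sum_j\tau_jd_j+z$, where $\alpha$ is a probability vector, $0\le\tau_j\le D\alpha_j$ and $z\in Z$. If $\sum_j\tau_j<D$, then some $d_j$ is a feasible direction at $x$.*

*Proof.* The representation follows from the definition. If $\sum_j\tau_j<D$, then $\tau_j<D\alpha_j$ for some $j$, and this $\tau_j$ can be increased. □

Finally, let $\Phi$ be proper, closed and convex. Its Moreau envelope
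$$\mathcal M_\Phi(w)=\min_{\hat w}\{\Phi(\hat w)+\tfrac12\|\hat w-w\|^2\}$$
is convex and has the 1-Lipschitz gradient $w-\operatorname{prox}_\Phi(w)$; see [2]. We use two immediate consequences.

**(M1)** If $g\in\partial\Phi(\hat w)$, then $\nabla\mathcal M_\Phi(\hat w+g)=g$.

**(M2)** If a closed convex $\Psi\ge\Phi$ agrees with $\Phi$ at $\operatorname{prox}_\Phi(w)$, then $\mathcal M_\Psi$ and $\mathcal M_\Phi$ have the same value and gradient at $w$.

## 3. The Algorithm and Properties

The first lemma is an accelerated scheme in the style of [1], applied to a minimax problem as in [13]. We retain the affine minorant that its analysis produces.

**Lemma 3.1.** *Let $L=1$, and let $\Omega$ be a nonempty compact convex set. For $\omega\in\Omega$, let $\phi_\omega$ be a weighted sum $f_\lambda$ plus a known affine function, both depending affinely on $\omega$. Put $h=\max_{\omega\in\Omega}\phi_\omega$. Given $u\in C$ and $A>0$, one can find with $O(1+\sqrt A)$ calls a point $\hat x\in C$, the value $h(\hat x)$, an element $\omega\in\Omega$ and a vector $p$ such that*
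$$\phi_\omega(z)\ge h(\hat x)+\langle p,z-u\rangle+\tfrac A2\|p\|^2,\qquad\forall z\in C.\tag{3.1}$$

*Proof.* Put $a_k=k/2$, $A_k=k(k+1)/4$ and $\hat x_0=v_0=u$. At step $k$, call the oracle at $y_k=(A_{k-1}\hat x_{k-1}+a_kv_{k-1})/A_k$, and let $l_k(\omega,\cdot)$ be the linearization of $\phi_\omega$ at $y_k$. Take a saddle point $(v_k,\omega_k)\in C\times\Omega$ of
$$a_kl_k(\omega,z)+\tfrac12\|z-v_{k-1}\|^2,$$
and set $\hat x_k=(A_{k-1}\hat x_{k-1}+a_kv_k)/A_k$. Using smoothness, convexity and $a_k^2\le A_k$, we obtain for $z\in C$
$$\begin{aligned}A_kh(\hat x_k)&\le A_k\max_\omega l_k(\omega,\hat x_k)+\tfrac{A_k}2\|\hat x_k-y_k\|^2\\&\le A_{k-1}h(\hat x_{k-1})+a_kl_k(\omega_k,v_k)+\tfrac12\|v_k-v_{k-1}\|^2\\&\le A_{k-1}h(\hat x_{k-1})+a_k\phi_{\omega_k}(z)+\tfrac12\|z-v_{k-1}\|^2-\tfrac12\|z-v_k\|^2 .\end{aligned}$$
Sum these inequalities up to $k=\lceil2\sqrt A\rceil$. With $\hat x=\hat x_k$, $\omega=\sum_{j\le k}a_j\omega_j/A_k$ and $p=(u-v_k)/A_k$, the sum is (3.1) with $A_k\ge A$ in place of $A$. □

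The bound in the next lemma is known [10, 11]. We include a short proof based on (3.1).

**Lemma 3.2.** *Let $L=1$, and let $\phi$ be a known weighted sum plus a known linear function. If its gap at $u\in C$ is at most $E$, then $O(1+\sqrt E/\varepsilon)$ calls produce $x\in C$ with $\operatorname{dist}(0,\nabla\phi(x)+N_C(x))\le\varepsilon$.*

*Proof.* Put $E_r=2^{-r}E$ and $\varepsilon_r=2^{-r/4}\varepsilon/13$, so that $\sum_{r\ge0}\varepsilon_r\le\varepsilon/2$. Start from $(\phi_0,u_0)=(\phi,u)$. Suppose that $\phi_r$ has gap at most $E_r$ at $u_r$. Apply Lemma 3.1 to the single function $\phi_r$, from $u_r$, with $A=E_r/\varepsilon_r^2$.

If $\phi_r(\hat x)\le\phi_r(u_r)-E_r/2$, set $(\phi_{r+1},u_{r+1})=(\phi_r,\hat x)$. Otherwise, (3.1) at $z=u_r$ gives $\|p\|\le\varepsilon_r$, and we set $(\phi_{r+1},u_{r+1})=(\phi_r-\langle p,\cdot\rangle,u_r)$. The new gap is at most $E_r/2$ in both cases; in the second case this follows from (3.1).

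Stop when $E_r\le\varepsilon^2/32$, and take $x=P_C(u_r-\nabla\phi_r(u_r))$. Since $\frac12\|x-u_r\|^2\le E_r$, the residual of $\phi_r$ at $x$ is at most $2\|x-u_r\|\le\varepsilon/2$. The residual of $\phi$ is therefore at most $\varepsilon$. Each executed round has $A>1$ and costs $O(2^{-r/4}\sqrt E/\varepsilon)$ calls. Summing over $r$ completes the proof. □

**Proposition 3.1.** *Suppose that some unknown weighted sum has gap at most $\Delta$ at $x_0$. Then a deterministic method succeeds within $O(1+\sqrt{L\Delta}/\varepsilon)$ calls.*

*Proof.* We may take $L=1$. Apply Lemma 3.1 to the functions $f_\lambda-f_\lambda(x_0)$, $\lambda\in\Lambda^m$, with $u=x_0$ and $A=8\Delta/\varepsilon^2$. Their maximum is at least $-\Delta$ on $C$. Thus (3.1) shows that $\|p\|\le\varepsilon/2$ and that $f_\lambda-\langle p,\cdot\rangle$ has gap at most $\Delta$ at $x_0$. Now use Lemma 3.2 with tolerance $\varepsilon/2$. □

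**Remark 3.1.** The hypothesis of Proposition 3.1 holds in the convex case of [17, Theorem 4.2], with $\Delta$ equal to the quantity $F^{\max}-F^{\min}$ used there. If $C=\mathbb R^n$, then (A2) implies (A3) with $\Delta=LR^2/2$, so $O(1+\kappa)$ calls suffice for every $m$. If $m=1$, then Lemma 3.1 followed by Lemma 3.2 gives $O(1+\sqrt\kappa)$ calls for every $C$.

For the rest of this section, assume (A2), (2.1) and $\varepsilon\le1$. Define
$$\ell_\lambda(x)=\langle\nabla f_\lambda(0),x\rangle,\qquad\tilde f_\lambda=f_\lambda-\ell_\lambda,\qquad g(\lambda)=\min_{x\in C\cap\mathbb B}\ell_\lambda(x).$$
The functions $\ell_\lambda$ and $g$ are known after one call. Moreover, $0\le\tilde f_\lambda(x)\le\frac12\|x\|^2$. A finite set $X\subseteq C\cap\mathbb B$ is called a *$\delta$-cover* if
$$\min_{\bar x\in X}\ell_{\lambda^*}(\bar x)\le g(\lambda^*)+\delta .$$
Lemma 3.3 below constructs such sets without knowledge of $\lambda^*$.

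**Algorithm 3.1**

**Step 1** Call the oracle at $0$. Choose $\delta\ge1$ and a $\delta$-cover $X$.

**Step 2** Take a point $\bar x\in X$ that has not been used, and form the compact convex set
$$\Omega=\{(\lambda,q)\in\Lambda^m\times\mathbb B:\ \ell_\lambda(z)+\langle q,z\rangle\ge\ell_\lambda(\bar x)-\delta-1,\ \ \forall z\in C\}.$$
If $\Omega$ is empty, repeat Step 2.

**Step 3** Apply Lemma 3.1 to the functions $\tilde f_\lambda-\langle q,\cdot\rangle$, $(\lambda,q)\in\Omega$, with $u=0$ and $A=4/\varepsilon^2$. Obtain $h(\hat x)$, $(\lambda,q)$ and $p$.

**Step 4** If $h(\hat x)<-\frac12$, return to Step 2.

**Step 5** Apply Lemma 3.2 to $f_\lambda-\langle p,\cdot\rangle$ from $\bar x$, with $E=\delta+3$ and tolerance $\varepsilon/2$. Query the resulting point and **stop**.

**Proposition 3.2.** *Algorithm 3.1 is well-defined and succeeds within $O((|X|+\sqrt\delta)/\varepsilon)$ calls.*

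*Proof.* Let $q^*=\nabla\tilde f_{\lambda^*}(x^*)\in\mathbb B$, and take $\bar x\in X$ with $\ell_{\lambda^*}(\bar x)\le g(\lambda^*)+\delta$. By optimality of $x^*$, every $z\in C$ satisfies
$$\ell_{\lambda^*}(z)+\langle q^*,z\rangle\ge\ell_{\lambda^*}(x^*)+\langle q^*,x^*\rangle\ge g(\lambda^*)-1 .$$
Hence $(\lambda^*,q^*)\in\Omega$ for this $\bar x$. The function $\tilde f_{\lambda^*}-\langle q^*,\cdot\rangle$ vanishes at $0$ and has zero gradient at $x^*$. Its minimum is therefore at least $-\frac12$. So $h\ge-\frac12$, and Step 5 is reached no later than the turn of $\bar x$.

Now suppose that Step 5 is reached with any $\bar x\in X$. Inequality (3.1) at $z=0$ gives $\|p\|\le\varepsilon/2$. Adding (3.1) to the inequality that defines $\Omega$, we get for $z\in C$
$$f_\lambda(z)-\langle p,z\rangle\ge\ell_\lambda(\bar x)-\delta-\tfrac32\ge f_\lambda(\bar x)-\langle p,\bar x\rangle-\delta-3 .$$
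Thus Lemma 3.2 applies, and the final point has $s(x)\le\varepsilon$. Each execution of Step 3 costs $O(1/\varepsilon)$ calls, and Step 5 costs $O(\sqrt\delta/\varepsilon)$. □

Part (ii) of the next lemma is a version of Dudley's approximation argument [4].

**Lemma 3.3.** *Let $\delta\ge1$. From $C$ and $J_F(0)$ one can construct a $\delta$-cover $X$ such that*

(i) *$|X|=O(1+\Delta/\delta)$, if $m=2$ and (A3) holds;*

(ii) *$|X|=O_m((G/\delta)^{(m-1)/2})$, if (A4) holds and $\delta\le G$.*

*Proof.* (i) We have $-\Delta-\frac12\le g(\lambda^*)\le0$, and $g$ is concave and continuous on the segment $\Lambda^2$. For each integer $k$ with $0\le k\delta\le\Delta+\frac12$, the set $\{g\le-k\delta\}$ consists of at most two closed segments. For each such segment $I$, the minimax theorem provides $\bar x\in C\cap\mathbb B$ with $\max_{\lambda\in I}\ell_\lambda(\bar x)\le-k\delta$. Taking $k=\lfloor-g(\lambda^*)/\delta\rfloor$ shows that these points form a $\delta$-cover.

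(ii) Let $\tau$ consist of the first $m-1$ coordinates of $\lambda$. Write $\ell_\lambda(x)=\langle\nabla f_m(0),x\rangle+\langle\tau,d(x)\rangle$, where $\|d(x)\|_\infty\le2G$ on $\mathbb B$. For each $\theta$ in a $\sqrt{\delta/G}$-net of $[-2,3]^{m-1}$ of the stated cardinality, let $x_\theta$ minimize
$$\langle\nabla f_m(0),z\rangle+\langle\theta,d(z)\rangle+\|d(z)\|^2/(2G)$$
over $z\in C\cap\mathbb B$. For any $\lambda$, this function differs by a constant from $\ell_\lambda(z)+\|d(z)+G(\theta-\tau)\|^2/(2G)$. Let $x$ attain $g(\lambda)$, and choose $\theta$ within $\sqrt{\delta/G}$ of $\tau-d(x)/G$. Comparing $x_\theta$ with $x$ gives $\ell_\lambda(x_\theta)\le g(\lambda)+\delta/2$. □

## 4. Complexity Analysis: The Case of a Distance Bound Alone

In this section only (A1) and (A2) are assumed. Given $K$, fix distinct unit vectors $b_1,\ldots,b_K\in\mathbb R^2$ with negative entries, and put $\lambda_j=-b_j/\|b_j\|_1$. Then
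$$\langle\lambda_j,b_{j'}-b_j\rangle>0\qquad\text{for }j'\ne j.\tag{4.1}$$
Points will have the form $x=(r,w)$ with $r\in\mathbb R^2$, and the objectives will be
$$f_i(x)=Mr_i+h(w),\qquad i=1,2.\tag{4.2}$$

**Lemma 4.1.** *Let $C$ have the form (2.2). Suppose that $p_j$ has $r$-component $\rho b_j$, with $\rho>0$, and that all $d_j$ and all vectors of $Z$ have zero $r$-component. Let $x^*=(r^*,w^*)$ minimize $h$ on $[p_j,p_j+Dd_j]+Z$. Then $x^*$ minimizes $f_{\lambda_j}$ on $C$, provided that $M$ exceeds a threshold depending only on the data in (2.2) and on a bound for $\|\nabla h(w^*)\|$.*

*Proof.* The derivative of $f_{\lambda_j}$ at $x^*$ vanishes along $Z$ and is nonnegative towards both endpoints of segment $j$. Towards an endpoint of another segment $j'$, it equals $M\rho\langle\lambda_j,b_{j'}-b_j\rangle$ plus a bounded term. Now use (4.1). □

We begin with quadratic objectives, where the mechanism is easiest to see.

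**Theorem 4.1.** *Let $N\ge2$ and $\kappa\ge84$. There are a polyhedron $C\subseteq\mathbb R^{4N+3}$ and $x_0\in C$ with the following property. Every deterministic method fails to succeed within $N$ calls on some pair of convex quadratics that have a common Hessian and satisfy (A1) and (A2).*

*Proof.* Let $K=2N$ and $w=(t,y,z)\in\mathbb R\times\mathbb R^{2N}\times\mathbb R^{2N}$. In (2.2), let $Z$ be the $z$-subspace, and take
$$p_j=(b_j/(2\sqrt N),0,0,0),\qquad d_j=(0,1,\sqrt Ne_j,0),\qquad D=N,\qquad x_0=p_1 .$$
For orthonormal $u_1,\ldots,u_N$ and $\|a\|\le1$, define
$$h(w)=-t+\tfrac12\sum_{k=1}^N(z_{k-1}-z_k)^2+\tfrac12\langle a,y\rangle^2,\qquad z_0:=t,\quad z_k:=\langle u_k,z\rangle .$$
Then (A1) holds with $L=4$.

At call $k$, choose $u_k$ orthogonal to the earlier $u$'s and to the $z$-components of the first $k$ queries. Answer as if $z_k=\cdots=z_N=0$ and $\langle a,y\rangle=0$. This answer involves only $u_1,\ldots,u_k$.

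After $N$ calls, let $V$ be the span of the queried $y$-components. Since $\dim V^\perp\ge N$, some $j$ has $\vartheta:=\|P_{V^\perp}e_j\|^2\ge\frac12$. Put $a=P_{V^\perp}e_j$. All the answers given are then correct.

Let $t^*=1/(N\vartheta^2)\le4/N$, and let $x^*$ be $p_j+t^*d_j$ with its $z$-component replaced by $t^*\sum_ku_k$. At $x^*$, the derivatives of $h$ along $Z$ and $d_j$ vanish, and $\|\nabla h\|\le5$. By Lemma 4.1, with $M$ fixed in advance, $x^*$ minimizes $f_{\lambda_j}$. Moreover,
$$\|x^*-x_0\|^2\le\frac1{2N}+\frac{16(2N+1)}{N^2}<\frac{49}N .$$
So (A2) holds with $R=7/\sqrt N$.

Consider a feasible query $x$, and let $\zeta$ be the $z$-gradient of $h$ there. Lemma 2.1(i) gives $s(x)\ge\|\zeta\|$. Put $T_k=z_{k-1}-z_k$ and $T_{N+1}=0$. Since $\langle u_k,\zeta\rangle=T_{k+1}-T_k$, we have $|T_k|\le\sqrt N\|\zeta\|$.

Suppose that $\|\zeta\|\le1/(2\sqrt N)$. Then $|T_k|\le\frac12$, and $z_N=0$ gives $t=\sum_kT_k\le N/2$. By Lemma 2.2, some $d_{j'}$ is feasible, and the derivative of $h$ along it is $-1+T_1\le-\frac12$. In either case,
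$$s(x)\ge\frac1{2\sqrt{N+1}}>\frac1{3\sqrt N}=\frac{LR}{84}.$$
Rescaling gives the result for arbitrary $L$ and $R$. □

For general convex objectives the lower bound becomes exponential, and it also holds for randomized methods.

**Theorem 4.2.** *Let $m\ge2$, $n\ge5$ and $\kappa\ge192$. There are a polytope $C\subseteq\mathbb R^n$ and $x_0\in C$ with the following property. If a randomized method succeeds within $N$ calls with probability at least $\frac12$ for every $F$ satisfying (A1) and (A2), then*
$$N\ge\tfrac14(\kappa/192)^{(n-4)/2}.$$

*Proof.* It suffices to treat $m=2$, $L=2$, $R=3$ and $\varepsilon=\delta/4$, where $\delta=24/\kappa\le\frac18$. Let $c_1,\ldots,c_K$ be a maximal family of unit vectors in $\mathbb R^{n-3}$ with mutual distances at least $\sqrt{8\delta}$. The balls of this radius about them cover the sphere. Their projections therefore cover the unit ball of $\mathbb R^{n-4}$, and so
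$$K\ge(8\delta)^{-(n-4)/2}=(\kappa/192)^{(n-4)/2}.$$
Let $N$ now denote the largest integer below $K/4$. We may assume $N\ge1$, and we show that $N$ calls do not suffice.

*A hidden cut.* Write $w=(t,y)\in\mathbb R\times\mathbb R^{n-3}$, and put
$$\mathcal K=\{w:\|y\|\le t\},\qquad\nu_j=(\delta-1,c_j),\qquad\mathcal K_j=\{w\in\mathcal K:\langle\nu_j,w\rangle\le0\}.$$
The sets $\mathcal K\setminus\mathcal K_j$ are pairwise disjoint. Indeed, a common point for $j\ne j'$ would give $\|c_j+c_{j'}\|>2(1-\delta)$, and hence $\|c_j-c_{j'}\|^2<8\delta$.

*A hidden distant minimum.* We adapt the nested interval construction of [12]. Let $H(t)=t^2/2$ for $|t|\le1$ and $H(t)=|t|-\frac12$ otherwise. Put $\rho_k=(64NK)^{N+1-k}$ and $\theta_0=10/\delta$. For $\omega\in\{1,\ldots,K\}^N$ and $1\le k\le N$, define
$$\theta_k=\theta_{k-1}+\omega_k\rho_k,\qquad\eta_k=\theta_{k-1}-(4N-k)\omega_k\rho_k,$$
$$\psi_k(t)=\frac\delta{4N}\Big((4N-k)H(t-\theta_k)+\sum_{l\le k}H(t-\eta_l)\Big).$$
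The function $\psi_k$ depends only on $\omega_1,\ldots,\omega_k$. Put $\psi=\psi_N$. Then $\psi$ is convex, $|\psi'|\le\delta$, and $\psi'$ is 1-Lipschitz.

By construction, $3N\theta_N+\sum_{l>k}\eta_l=(4N-k)\theta_k$. The points $\theta_N,\eta_{k+1},\ldots,\eta_N$ lie within $4NK\sum_{l>k}\rho_l\le\rho_k/8$ of $\theta_k$. Since $H$ is affine on each side of $[-1,1]$, it follows that
$$|t-\theta_k|\ge\rho_k/2\quad\Longrightarrow\quad\psi=\psi_k\text{ near }t\quad\text{and}\quad\operatorname{sign}(t-\theta_N)\,\psi'(t)\ge\delta/2.\tag{4.3}$$

*The instances.* In (2.2), take $Z=\{0\}$ and
$$p_j=(b_j,\nu_j),\qquad d_j=(0,1,c_j),\qquad D=\theta_0+2K\rho_1+1,\qquad x_0=p_1 .$$
Note that $\theta_0\le\theta_N\le D-1$. For each $(j,\omega)$, define $F$ by (4.2) with
$$h(w)=\psi(t)+\tfrac12\operatorname{dist}(w,\mathcal K_j)^2 .$$
Then (A1) holds with $L=2$. Since $P_{\mathcal K_j}\nu_j=0$, we have $\nabla h(\nu_j)=(\psi'(\delta-1),0)+\nu_j$. This vector has norm at most 2, and its product with $(1,c_j)$ is $\psi'(\delta-1)+\delta\ge0$. By Lemma 4.1, one choice of $M$ makes $p_j$ a minimizer of $f_{\lambda_j}$ for all $(j,\omega)$. As $\|p_j-x_0\|^2\le6$, (A2) holds.

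*The queries.* Fix a deterministic method, extended arbitrarily to all sequences of answers. Draw $j,\omega_1,\ldots,\omega_N$ independently and uniformly. In an auxiliary run, answer call $k$ using $\psi_k$ and $\mathcal K$ in place of $\psi$ and $\mathcal K_j$. The component $w_k=(t_k,y_k)$ of query $k$ is then independent of $j$ and $\omega_k$. Hence each of the events
$$|t_k-\theta_k|<\rho_k/2,\qquad P_{\mathcal K}w_k\notin\mathcal K_j$$
has probability at most $1/K$. With probability at least $1-2N/K>\frac12$, none of them occurs for any $k\le N$. In that case $P_{\mathcal K_j}w_k=P_{\mathcal K}w_k$, and (4.3) shows that the auxiliary run is the true run.

Consider a feasible query $x=(r,w)$ of such a run, represented as in Lemma 2.2. Put $\tau=\sum_l\tau_l=t+1-\delta$ and $\pi=w-P_{\mathcal K}w$. Then $\nabla h(w)=(\psi'(t),0)+\pi$. The vector $\pi$ lies in the polar cone of $\mathcal K$, and $\langle\pi,w\rangle=\|\pi\|^2$.

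If $t<\theta_N$, then $\tau<D$, so some $d_l$ is feasible. Since $(1,c_l)\in\mathcal K$, the derivative along $d_l$ is at most $-\delta/2$. Thus $s(x)\ge\delta/(2\sqrt2)>\varepsilon$.

If $t>\theta_N$, use the feasible direction $-\sum_l\tau_ld_l=(0,\bar\nu-w)$, where $\bar\nu=\sum_l\alpha_l\nu_l$. Its length is at most $\sqrt2\,\tau$. Since $\tau\ge10/\delta$, the derivative along it is at most
$$-\tfrac12\delta\tau+\sqrt2\|\pi\|-\|\pi\|^2\le-\tfrac12\delta\tau+\tfrac12\le-\tfrac9{20}\delta\tau .$$
Again $s(x)>\varepsilon$.

Every deterministic method thus fails with probability greater than $\frac12$ on this random instance. Averaging over the seed proves the claim for randomized methods. □

The exponent in Theorem 4.2 is optimal up to an additive constant.

**Theorem 4.3.** *Assume (A1), (A2) and $\kappa\ge1$. For every $m$ and $C$, a deterministic method, which may query outside $C$, succeeds within $(25\kappa)^{n/2}+O(\kappa)$ calls.*

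*Proof.* Assume (2.1). Query a $\sqrt\varepsilon$-net $S\subseteq2\mathbb B$ of $2\mathbb B$ with at most $(1+4/\sqrt\varepsilon)^n\le(25\kappa)^{n/2}$ points.

For a unit vector $e$, choose $z\in S$ with $\|z-x^*-e\|\le\sqrt\varepsilon$, and put $d=\nabla f_{\lambda^*}(z)-\nabla f_{\lambda^*}(x^*)$. Cocoercivity [2] gives $\langle d,z-x^*\rangle\ge\|d\|^2$. Therefore
$$\langle d,e\rangle\ge\|d\|^2-\sqrt\varepsilon\,\|d\|\ge-\varepsilon/4 .$$
By separation, $\nabla f_{\lambda^*}(x^*)$ lies within $\varepsilon/4$ of $\operatorname{conv}\nabla f_{\lambda^*}(S)$. Hence there exist $\lambda\in\Lambda^m$, $\bar x\in C\cap\mathbb B$, a probability vector $\mu$ on $S$ and a vector $p$ such that
$$\|p\|\le\varepsilon/4,\qquad p-\sum_{z\in S}\mu_z\nabla f_\lambda(z)\in N_C(\bar x).$$
These conditions involve only known data, so the method can select a solution of them.

Let $l$ be the $\mu$-average of the linearizations of $f_\lambda$ at the points of $S$. Then $l\le f_\lambda$ and $l(\bar x)\ge f_\lambda(\bar x)-\frac92$, while $\bar x$ minimizes $l-\langle p,\cdot\rangle$ on $C$. So $f_\lambda-\langle p,\cdot\rangle$ has gap at most $\frac92$ at $\bar x$. Lemma 3.2 with tolerance $\varepsilon/2$ completes the proof. □

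## 5. Complexity Analysis: The Dimension-Free Case

We now prove lower bounds that match the methods of Section 3. The faces of $C$ will be divided into $K$ groups, and excluding one group will take $T$ calls, with $T$ of order $\kappa$.

Let $Y=[0,1]^2$. The Hilbert curve [14] is a surjection $c:[0,1]\to Y$ with $\|c(t)-c(t')\|^2\le C_H|t-t'|$ for an absolute constant $C_H\ge1$. For an integer $T\ge1$, put
$$Q=\lceil576\,C_HT^2\rceil,\qquad c_l=c(l/Q),\quad 0\le l\le Q .$$
Every point of $Y$ lies within $1/(24T)$ of some $c_l$.

**Definition 5.1.** A *$(K,T)$-system* consists of positive vectors $\lambda_{jl}\in\Lambda^m$ and vectors $b_{jl}\in\mathbb R^m$, for $1\le j\le K$ and $0\le l\le Q$, such that
$$\langle\lambda_{jl},b_{jl'}-b_{jl}\rangle\ge\|c_l-c_{l'}\|^2,\qquad\langle\lambda_{jl},b_{j'l'}-b_{jl}\rangle\ge K^2\ \ (j'\ne j),\qquad\langle\lambda_{jl},b_{jl}\rangle\le-K^2 .$$
Its *depth* is $\max_{j,l}|\langle\lambda_{jl},b_{jl}\rangle|$, and its *size* is $\max_{j,l}\|b_{jl}\|$.

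**Lemma 5.1.** *For all integers $K,T\ge1$, there are $(K,T)$-systems with*

(i) *$m=2$ and depth $O(K^3)$;*

(ii) *$m=3$ and depth $O(K^2)$;*

(iii) *any given $m\ge3$ and size $O_m(K^{2m/(m-1)})$;*

(iv) *$m=2$ and size $O(K^4+K^2T^2)$.*

*Proof.* We choose points $\tau_{jl}$ in the interior of a simplex in $\mathbb R^{m-1}$, and affine functions $\ell_{jl}$. Let $\lambda_{jl}$ be the barycentric coordinates of $\tau_{jl}$, and let $b_{jl}$ list the values of $\ell_{jl}$ at the vertices. Then $\langle\lambda_{jl},b_{j'l'}\rangle=\ell_{j'l'}(\tau_{jl})$.

(i) Use the simplex $[0,1]$, and put
$$n_{jl}=Qj(K^2+1)+l,\qquad\tau_{jl}=e^{-n_{jl}},\qquad\ell_{jl}(\tau)=\frac{3C_H}Q\Big(\frac\tau{\tau_{jl}}-1-n_{jl}\Big).$$
Since $e^u-1-u\ge|u|/3$ for integers $u$, we have
$$\langle\lambda_{jl},b_{j'l'}-b_{jl}\rangle\ge C_H|n_{j'l'}-n_{jl}|/Q .$$
This gives the first two requirements. Also, $\langle\lambda_{jl},b_{jl}\rangle=-3C_Hn_{jl}/Q\in[-9C_HK^3,-K^2]$.

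In the remaining cases, take $\ell_{jl}(\tau)=\|\tau_{jl}\|^2-2\langle\tau_{jl},\tau\rangle+\theta$ with a constant $\theta$. Then
$$\langle\lambda_{jl},b_{j'l'}-b_{jl}\rangle=\|\tau_{j'l'}-\tau_{jl}\|^2,\qquad\langle\lambda_{jl},b_{jl}\rangle=\theta-\|\tau_{jl}\|^2 .$$
If all $\|\tau_{jl}\|\le\rho$, the simplex can be chosen so that the size is $O_m(\rho^2+|\theta|)$.

(ii) Take $\tau_{jl}=K^2(\cos\frac{2\pi j}K,\sin\frac{2\pi j}K)+c_l$ and $\theta=K^4-4K^2$. Points with different $j$ are at distance at least $4K-\sqrt2\ge K$. Moreover, $\theta-\|\tau_{jl}\|^2\in[-9K^2,-K^2]$.

(iii) Take distinct $g_1,\ldots,g_K\in\{1,\ldots,\lceil K^{1/(m-1)}\rceil\}^{m-1}$. Put $\tau_{jl}=2Kg_j+(c_l,0,\ldots,0)$ and $\theta=-K^2$. Points with different $j$ are at distance at least $2K-1\ge K$, and $\rho=O_m(K^{m/(m-1)})$.

(iv) Take $\tau_{jl}=\max\{K,\sqrt{C_HQ}\}\,(2j+l/Q)$ and $\theta=-K^2$. Then $|\tau_{jl}-\tau_{jl'}|^2\ge C_H|l-l'|/Q$. Points with different $j$ are at distance at least $K$, and $\rho=O(K(K+T))$. □

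**Proposition 5.1.** *Given a $(K,T)$-system, there are a polyhedron $C$ and $x_0\in C$ with the following property. For every deterministic method there is an $F$ satisfying (A1)–(A4) with*
$$L=1,\qquad R=9,\qquad\Delta=O(\mathrm{depth}),\qquad G=O_m(\mathrm{size}),$$
*such that $s(x)>1/(5T)$ at every feasible point among the first $KT$ queries.*

*Proof.* Put $N=KT$. Write $x=(r,w)$ with $r\in\mathbb R^m$ and $w=(\xi,y,z)\in\mathbb R^{K+1}\times\mathbb R^2\times\mathbb R^{3N}$. Let $e_0,\ldots,e_K$ be the standard basis of $\mathbb R^{K+1}$.

*Step 1: the feasible set.* Let $M=40\cdot\mathrm{size}+6\sqrt m$, and define
$$p(j,b,c)=\Big(\frac{40b-3\|c\|^2\mathbf 1}M,\ 2e_0+5e_j,\ 3c,\ 0\Big),\qquad d_j=(0,e_0+e_j,0,0).$$
Let $C$ be the set (2.2) with $D=10K^2$, with $Z$ the $z$-subspace, and with the following segments. One starts at each point $p(j,b_{jl},c_l)$ and has direction $d_j$. One more starts at $x_0:=p(1,0,0)$ and has direction $d_1$. The objectives will be
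$$f_i(x)=Mr_i-\xi_0+\mathcal M_\Phi(w),\qquad i=1,\ldots,m,\tag{5.1}$$
for a closed convex function $\Phi$. Thus (A1) holds with $L=1$.

*Step 2: the answers.* Put
$$a=(8T)^{-1/2},\qquad\bar a=(3K^2/N)^{1/2},\qquad S=\{\xi:\ \xi_1,\ldots,\xi_K\ge0,\ \ \xi_1+\cdots+\xi_K\le\xi_0\}.$$
We build functions $\Phi_0\le\Phi_1\le\cdots$. Each is a maximum of finitely many finite convex functions, called *pieces*, restricted to a polyhedral domain. The function $\Phi_0$ has the single piece $0$ and the domain $S\times Y\times\mathbb R^{3N}$. We also maintain nonempty compact sets $U_1,\ldots,U_K$, initially equal to $Y$. Group $j$ is *open* until it has been hit $T$ times, in the sense defined below.

Let $w_k$ be the $w$-component of query $k$, and let $z_k$ be its $z$-component. Choose orthonormal $u_k,\bar u_k$ orthogonal to $z_1,\ldots,z_k$ and to all earlier $u$'s and $\bar u$'s. Add to $\Phi_{k-1}$ the domain constraint $\langle u_k,z\rangle\le0$, the piece
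$$g_k(w)=\xi_0-3K^2-(k-1)\bar a^2+\bar a\langle\bar u_k,z\rangle,$$
and, for every open group $j$, the piece
$$h_{kj}(w)=2\xi_j-\xi_0-3+\|y\|^2-\operatorname{dist}(y,U_j)^2+a\langle u_k,z\rangle,$$
formed with the current set $U_j$. This piece is convex, because
$$\|y\|^2-\operatorname{dist}(y,U_j)^2=\max_{c\in U_j}\big(2\langle c,y\rangle-\|c\|^2\big).$$

Let $\hat w_k=(\hat\xi,\hat y,\hat z)$ be the proximal point of the resulting function at $w_k$, and let $t_k\ge0$ be the value of that function at $\hat w_k$. The query *hits* group $j$ if $2\hat\xi_j>\hat\xi_0$. Since $\hat\xi\in S$, it hits at most one group. On the domain,
$$\text{every piece of group $j$ is at most }2\xi_j-\xi_0-1.\tag{5.2}$$
So all pieces of groups that are not hit are inactive at $\hat w_k$. Discard the new pieces $h_{kj}$ of those groups, and call the result $\Phi_k$. By convexity, $\hat w_k$ and $t_k$ do not change. Answer the query by (5.1) with $\Phi_k$ in place of $\Phi$.

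The optimality conditions for $\hat w_k$ give a probability vector on the active pieces. Let $\mu_0$ be the weight of the piece $0$. For $k'\le k$, let $\bar\mu_{k'}$ be the weight of $g_{k'}$, and let $\mu_{k'}$ be the weight of the group piece retained at call $k'$, or zero if there is none. With multipliers $\nu_{k'}\ge0$ for the constraints on $z$, we have
$$z_k-\hat z=\sum_{k'=1}^k\big((a\mu_{k'}+\nu_{k'})u_{k'}+\bar a\bar\mu_{k'}\bar u_{k'}\big).\tag{5.3}$$
Thus $\hat z$ is orthogonal to all vectors chosen later. Also $\langle u_k,\hat z\rangle=-a\mu_k-\nu_k$, so complementarity forces $\nu_k=0$. It follows that $\langle u_k,\hat z\rangle\ge-a$ and $\langle\bar u_k,\hat z\rangle\ge-\bar a$. Hence
$$t_k\ge\hat\xi_0-3K^2-k\bar a^2,\tag{5.4}$$
and, if an open group $j$ is hit,
$$t_k\ge2\hat\xi_j-\hat\xi_0-3+\|\hat y\|^2-\operatorname{dist}(\hat y,U_j)^2-a^2.\tag{5.5}$$
In the latter case, remove from $U_j$ all points $c$ with
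$$\|c-\hat y\|^2<\operatorname{dist}(\hat y,U_j)^2+2a^2.\tag{5.6}$$
The removed points lie in an annulus of area $2\pi a^2=\pi/(4T)$. Each $U_j$ is changed at most $T$ times, so it remains nonempty.

*Step 3: the final function.* After $N$ calls, some group $j$ has been hit at most $T$ times. It was therefore open at each of its hits. Choose $c_l$ within $a^2/3=1/(24T)$ of the final set $U_j$. Define
$$\chi(w)=2\xi_j-\xi_0-3+\|y\|^2-\|y-c_l\|^2,\qquad\Phi=\max\{\Phi_N,\chi\}.$$
Note that $\chi$ is affine.

We claim that $\Phi(\hat w_k)=t_k$ for every $k$. The later domain constraints hold at $\hat w_k$ by orthogonality. The later pieces $g_{k'}$ are at most $t_k$ there by (5.4). Pieces of a group not hit by query $k$ are negative by (5.2), and so is $\chi$ if query $k$ does not hit $j$. If the hit group was closed, it receives no later pieces. If it was open, its later pieces are at most $t_k$ by (5.5) and (5.6). Finally, moving a point of $Y$ by at most $a^2/3$ within $Y$ changes its squared distance from $\hat y\in Y$ by less than $a^2$. So (5.5) and (5.6) also give $\chi(\hat w_k)\le t_k$ when query $k$ hits $j$.

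This proves the claim. By (M2), all answers are correct for (5.1).

*Step 4: the nearby Pareto point.* At the domain point $(3e_0+3e_j,c_l,0)$, the function $\chi$ equals $\|c_l\|^2$, and no piece is larger. So $\nabla\chi=(2e_j-e_0,2c_l,0)$ is a subgradient of $\Phi$ there. Put $x^*=p(j,b_{jl},c_l)$ and $\lambda^*=\lambda_{jl}$. By (M1),
$$\nabla f_{\lambda^*}(x^*)=(M\lambda^*,\ 2e_j-2e_0,\ 2c_l,\ 0).$$
Let $x=p(j',b,c)+\tau d_{j'}$, with $0\le\tau\le D$, be a point of one of the segments. A direct computation gives
$$\langle\nabla f_{\lambda^*}(x^*),x-x^*\rangle=40\langle\lambda^*,b-b_{jl}\rangle-3\|c-c_l\|^2-\begin{cases}0,&j'=j,\\10+2\tau,&j'\ne j.\end{cases}\tag{5.7}$$
The two subtracted terms total at most $36K^2$. Definition 5.1 therefore shows that (5.7) is nonnegative on every segment, including the one that starts at $x_0$. Hence $x^*$ minimizes $f_{\lambda^*}$ on $C$.

Next, $\|x^*-x_0\|^2\le1+50+18<81$. By (5.7) and smoothness,
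$$f_{\lambda^*}(x_0)-f_{\lambda^*}(x^*)\le40\cdot\mathrm{depth}+35 .$$
Also $\|\nabla f_i(x_0)\|\le\|\nabla f_i(x^*)\|+9\le M+13$. Since depth and size are at least 1, (A2)–(A4) hold as stated.

*Step 5: the residuals.* Suppose that query $x_k$ is feasible. By (5.2), the active group pieces belong to a single group. So at most $T$ of $\mu_1,\ldots,\mu_k$ are nonzero. Equation (5.3), the Cauchy–Schwarz inequality and Lemma 2.1(i) along $Z$ give
$$1-\mu_0\le\Big(\frac T{a^2}+\frac N{\bar a^2}\Big)^{1/2}\|z_k-\hat z\|\le3T\,s(x_k).\tag{5.8}$$

Suppose that $\mu_0>0$. Then $t_k=0$, and (5.4) gives $\hat\xi_0\le6K^2$. Let $\xi$ be the corresponding component of $x_k$. The optimality conditions give $\hat\xi=P_S(\xi-q)$, where $q$ is the weighted average of the $\xi$-gradients of the pieces. We have $\|q\|\le\sqrt5$, and feasibility of $x_k$ implies $\xi+3e_0\in S$. Therefore $\|\xi-\hat\xi\|\le3+\sqrt5<6$.

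In the representation of Lemma 2.2, the coefficients $\tau$ thus sum to $\xi_0-2<6K^2+4\le D$. So some $d_{j'}$ is feasible at $x_k$. Every nonzero piece has slope at most 1 along $e_0+e_{j'}$, and this vector is a recession direction of $S$. Consequently,
$$\langle\nabla f_i(x_k),d_{j'}\rangle=-1+\langle\xi-\hat\xi,e_0+e_{j'}\rangle\le-1+\langle q,e_0+e_{j'}\rangle\le-\mu_0 .$$
Lemma 2.1(i) gives $\mu_0\le\sqrt2\,s(x_k)$, which is also true when $\mu_0=0$. Adding this to (5.8) yields $s(x_k)\ge1/(3T+\sqrt2)>1/(5T)$. □

We can now determine the complexity under a bound on the initial gap.

**Theorem 5.1.** *There is an absolute constant $c>0$ such that, for $\varepsilon\le c\min\{LR,\sqrt{L\Delta}\}$, the dimension-free complexity under (A1)–(A3) is*
$$\Theta\Big(\frac{\min\{(L\Delta)^{1/2},(L^2R\Delta)^{1/3}\}}\varepsilon\Big)\quad\text{if }m=2,\qquad\qquad\Theta\Big(\frac{(L\Delta)^{1/2}}\varepsilon\Big)\quad\text{if }m\ge3 .$$
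*The lower bounds hold for polyhedral $C$.*

*Proof.* Put $\gamma=\Delta/(LR^2)$. Then $(L\Delta)^{1/2}/\varepsilon=\kappa\gamma^{1/2}$ and $(L^2R\Delta)^{1/3}/\varepsilon=\kappa\gamma^{1/3}$.

Proposition 3.1 gives the upper bound $O(\kappa\gamma^{1/2})$ for every $m$. For $m=2$ and $\gamma\ge1$, Proposition 3.2 and Lemma 3.3(i), with $\delta=\gamma^{2/3}$, give $O(\kappa\gamma^{1/3})$.

For the lower bounds, let $\gamma_0$ be a sufficiently large absolute constant, and first assume $\gamma\ge\gamma_0$. Rescale to $L=1$ and $R=9$, and put $T=\lfloor\kappa/45\rfloor\ge1$. Then $\varepsilon\le1/(5T)$. By Lemma 5.1(i) and (ii), the instances of Proposition 5.1 satisfy (A3) for some $K$ of order $\gamma^{1/3}$ if $m=2$, and of order $\gamma^{1/2}$ if $m\ge3$. More than $KT$ calls are needed, as claimed.

If $\gamma<\gamma_0$, replace $R$ by the smaller number $\sqrt{\Delta/(\gamma_0L)}$. This shrinks the class of problems. The case just treated then gives a lower bound of order $\sqrt{L\Delta}/\varepsilon$. □

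For $m\ge3$, the theorem allows $R=\varepsilon/(cL)$. Thus even a Pareto optimal point at distance $O(\varepsilon/L)$ does not reduce the worst-case cost below order $\sqrt{L\Delta}/\varepsilon$.

Under a bound on the initial gradients, each number of objectives has its own exponent.

**Theorem 5.2.** *For each $m\ge2$ there is $c_m>0$ with the following property. Let $G\ge LR$ and $\varepsilon\le c_mLR$. If $m=2$, assume also that $G/(LR)\ge\kappa^4$. Then the dimension-free complexity under (A1), (A2) and (A4) is*
$$\Theta_m\Big(\frac{LR}\varepsilon\Big(\frac G{LR}\Big)^{\frac{m-1}{2m}}\Big).$$
*The upper bound does not need the additional condition for $m=2$. The lower bound holds for polyhedral $C$.*

*Proof.* Put $\gamma=G/(LR)$. The upper bound follows from Proposition 3.2 and Lemma 3.3(ii) with $\delta=\gamma^{(m-1)/m}$.

For the lower bound, we may assume that $\gamma$ exceeds a large constant depending on $m$. For $m\ge3$, this is arranged by decreasing $R$ by a constant factor. For $m=2$, it follows from $\gamma\ge\kappa^4$. Rescale to $L=1$ and $R=9$, and put $T=\lfloor\kappa/45\rfloor$. Let $K$ be the integer part of a sufficiently small constant multiple of $\gamma^{(m-1)/(2m)}$.

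For $m\ge3$, Lemma 5.1(iii) shows that the instances of Proposition 5.1 satisfy (A4). For $m=2$, the same follows from Lemma 5.1(iv), because $T\le\gamma^{1/4}$. In both cases, more than $KT$ calls are needed. □

## 6. Conclusion

A bound on the distance to one solution controls the first-order complexity of smooth convex optimization when there is one objective or no constraint. We proved that it gives no dimension-free control when two objectives are combined with linear constraints: for $\kappa$ above an absolute constant, the worst-case complexity is exponential in the dimension, even for randomized methods. Some further parameter, such as the initial gap that appears in [17], is therefore unavoidable in a dimension-free bound. For deterministic methods and small $\varepsilon$, we found the optimal dependence on the initial gap for all $m\ge2$, and on the initial gradients for all $m\ge3$.

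Three questions are left open. The lower bounds of Section 5 are proved only for deterministic methods. For two objectives, Theorem 5.2 does not give a matching lower bound when $G/(LR)<\kappa^4$. Finally, our optimality statements count oracle calls only, and it would be useful to implement Algorithm 3.1 efficiently on structured feasible sets.
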